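# Regret Against Frank-Wolfe: Exact Exponents for Online DR-Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for continuous DR-submodular maximization are analyzed against a fixed fraction $\alpha$ of the optimum, but they are tested against the full value of offline Frank-Wolfe run in hindsight. This paper studies the second benchmark, in a noise-tolerant form, for monotone rewards over convex sets containing the origin and for non-monotone rewards over downward-closed sets. For i.i.d. rewards we determine the optimal regret exponent under four types of feedback. It is $\max\{\frac12,\frac{2-\beta}{3}\}$ with $T^\beta$ noisy gradients per round, $\max\{\frac12,\frac{4-\beta}{5}\}$ with $T^\beta$ noisy values, $\frac34$ with semi-bandit feedback, and $\frac56$ with bandit feedback. The upper bounds are projection-free. The lower bounds hold for all algorithms, in dimension $T^{o(1)}$. Their main ingredient is a smooth DR-submodular function on which Frank-Wolfe performs a fault-tolerant computation. For adversarial rewards, no coefficient above $1-1/e$ is attainable against this benchmark.

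## 1 Introduction

Pedramfar, Nadew, Quinn and Aggarwal (2024), henceforth PNQA, gave a unified family of Frank-Wolfe algorithms for online DR-submodular maximization. Their $\alpha$-regret bounds have exponents $\frac{2-\beta}{3}$, $\frac34$, $\frac{4-\beta}{5}$ and $\frac56$, depending on the feedback. Linearization methods now give smaller exponents with a single query per round (Table 1), so these four numbers may look like artifacts of one technique.

The experiments of PNQA measure a different quantity. They compare the learner with the *whole* value of an offline Frank-Wolfe solution computed in hindsight, and plot the difference next to $\sqrt T$ reference lines. Frank-Wolfe may do much better than its worst-case ratio, so an $\alpha$-regret bound does not control this difference. We therefore ask:

> Can an online learner earn as much as Frank-Wolfe does in hindsight, and at what rate?

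For i.i.d. rewards, the model of those experiments, it can. The optimal exponents are exactly the four exponents of PNQA.

**Table 1: Exponent of $T$ in the regret, with stochastic oracles.**

| Feedback | $\alpha$-regret, PNQA | $\alpha$-regret, linearization† | Frank-Wolfe regret, i.i.d. rewards (this paper, upper and lower) |
|---|---|---|---|
| $T^\beta$ gradients | $\frac{2-\beta}{3}$, $\beta\le\frac12$ | $1/2$ | $\max\{\frac12,\frac{2-\beta}{3}\}$ |
| Semi-bandit | $3/4$ | $2/3$ | $3/4$ |
| $T^\beta$ values | $\frac{4-\beta}{5}$, $\beta\le\frac14$ | $3/4$ | $\max\{\frac12,\frac{4-\beta}{5}\}$ |
| Bandit | $5/6$ | $4/5$ | $5/6$ |

† Monotone rewards, one query per round (Zhang et al., 2022; Pedramfar and Aggarwal, 2024). Both $\alpha$-regret columns allow adversarial rewards.

Our contributions are the following.

1. We give a projection-free algorithm that attains the last column of Table 1 for every $\beta\ge0$, with $O(\sqrt T)$ linear optimizations in total.
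2. We prove that no algorithm improves any of these exponents while keeping a polynomial dependence on the problem parameters. The exponents above $1/2$ are forced by a single fixed function that Frank-Wolfe maximizes exactly, so they are also lower bounds on ordinary regret for such functions.
3. For adversarial rewards, we show that the regret against Frank-Wolfe is linear. In the monotone case the best coefficient against Frank-Wolfe is $1-1/e$, the same as against the optimum.

The main technical novelty is the second item. We hide the maximizer by recursive secret sharing and scatter the shares as faint slopes along the Frank-Wolfe trajectory. The trajectory collects and decodes the shares, even when it is adversarially perturbed. A noisy learner must estimate many of them before it learns anything about the maximizer.

Our benchmark is the continuous counterpart of the robust greedy benchmark of Tajdini, Jain and Jamieson (2024). Appendix A discusses this and other related work.

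## 2 Background and Notation

Let $\mathcal K\subseteq[0,1]^d$ be a compact convex set of diameter $D>0$ that contains the origin. Let $\Pi$ be the orthogonal projection onto its linear span, which has dimension $d'$. Fix a ball of that span, with center $\mathbf c$ and radius $r$, contained in $\mathcal K$. We write $\odot$ for the coordinate-wise product. A differentiable $F$ is *DR-submodular* if $\nabla F(\mathbf x)\ge\nabla F(\mathbf y)$ whenever $\mathbf x\le\mathbf y$.

We treat the two cases of PNQA whose update rule is a form of continuous greedy.

- **(A)** The rewards are monotone. Put $\mathbf w(\mathbf x)=\mathbf 1$ and $\alpha=1-1/e$.
- **(B)** The set $\mathcal K$ is downward-closed and the rewards need not be monotone. Put $\mathbf w(\mathbf x)=\mathbf 1-\mathbf x$ and $\alpha=1/e$.

### 2.1 Problem Setup

In round $t\le T$ the learner plays $\mathbf y_t\in\mathcal K$ and earns $F_t(\mathbf y_t)$. It then observes only oracle answers for $F_t$ at points of $\mathcal K$.

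**Assumption 1.** Each $F_t:[0,1]^d\to[0,M_0]$ is DR-submodular, $M_1$-Lipschitz and $M_2$-smooth. Oracle answers are unbiased and use fresh randomness. Value answers are bounded by $B_0$, and gradient answers have norm at most $B_1$.

There are four feedback models.

1. **Full information**, with gradients or with values: the learner makes $m=\lfloor T^\beta\rfloor$ queries per round, for a fixed $\beta\ge0$.
2. **Semi-bandit** (gradient) or **bandit** (value): $m=1$, and the query point is $\mathbf y_t$.

We set $a=3$ for gradient oracles and $a=5$ for value oracles.

A *run* is a solution on $\theta\in[0,1]$ of
$$\dot{\mathbf x}(\theta)=\mathbf v(\theta)\odot\mathbf w(\mathbf x(\theta)),\qquad \mathbf x(0)=\mathbf 0,$$
where $\mathbf v(\theta)\in\mathcal K$ is measurable. Runs stay in $\mathcal K$. Define
$$h_F(\mathbf x)=\max_{\mathbf v\in\mathcal K}\langle\nabla F(\mathbf x)\odot\mathbf w(\mathbf x),\mathbf v\rangle,\qquad 
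\operatorname{Gap}_F=\int_0^1\big(h_F(\mathbf x)-\langle\nabla F(\mathbf x),\dot{\mathbf x}\rangle\big)\,d\theta\ \ge0 .$$
Exact Frank-Wolfe runs are those with zero gap. They can be steered by gradient differences too small for a noisy learner to see. We therefore allow every run and add its gap to its value.

**Definition 1.** For $\kappa\ge1$, the *Frank-Wolfe value* and the *Frank-Wolfe regret* are
$$V_\kappa(F)=\inf_{\text{runs}}\big[F(\mathbf x(1))+\kappa\operatorname{Gap}_F\big],\qquad 
\mathcal R^{\rm FW}_\kappa=T\,V_\kappa(\bar F)-\sum_{t=1}^TF_t(\mathbf y_t),$$
where $\bar F=\frac1T\sum_tF_t$.

**Remark 1.** Lemma 1 shows that $\alpha\max_{\mathcal K}F\le V_\kappa(F)\le\max_{\mathcal K}F$, so Frank-Wolfe regret dominates $\alpha$-regret. Our upper bounds hold for every fixed $\kappa$. Our lower bounds use the weakest benchmark, $\kappa=1$. They therefore hold for all $\kappa\ge1$, and against every exact run.

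## 3 Proposed Algorithm

The algorithm builds a single run with small gap. It combines three ideas.

**1. Samples.** Let $K$ be the number of Frank-Wolfe steps. With a gradient oracle, a *sample at* $\mathbf x$ is $\Pi\tilde\nabla F_t(\mathbf x)$. With a value oracle it is
$$\frac{d'K}{r}\,\tilde F_t\Big(\big(1-\tfrac1K\big)\mathbf x+\tfrac1K(\mathbf c+r\mathbf u)\Big)\,\mathbf u,$$
where $\mathbf u$ is uniform on the unit sphere of the span of $\mathcal K$. The query point is feasible. This is the estimator of Flaxman et al. (2005) on the shrunk set of Pedramfar et al. (2023).

**2. Probes.** Extra queries in one round reduce the oracle noise, but not the randomness of $F_t$ itself. The latter is small for a difference of gradients at nearby points. A *probe of* $(\mathbf x,\mathbf x')$ takes two rounds.

- If $m\ge2$, it takes $\lfloor m/2\rfloor$ samples at each point in the first round and returns the difference of the two averages. The second round is unused.
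- If $m=1$, it samples $\mathbf x$ in the first round and $\mathbf x'$ in the second, and returns the difference.

**3. A binary tree of differences.** Let $K$ be a power of two. For $1\le j<K$, let $\operatorname{low}(j)$ be the largest power of two dividing $j$. Set $j^-=j-\operatorname{low}(j)$, $q_j=\operatorname{low}(j)/K$ and $q_0=1$. Each gradient estimate is then a sum of differences at distinct scales.

> **Algorithm 1: Tree Frank-Wolfe.** Input: integers $n,m\ge1$.
>
> Let $K$ be the largest power of two with $K\le\min\{\sqrt n,(mn)^{1/a}\}$. Set $\mathbf x_0=\mathbf 0$.
>
> For $j=0,\dots,K-1$:
> 1. Set $n_j=\lceil n(q_j^{3/2}+(q_j/K)^{1/2})\rceil$.
> 2. Let $\mathbf g_j$ be $\mathbf g_{j^-}$ plus the average of $n_j$ probes of $(\mathbf x_j,\mathbf x_{j^-})$. For $j=0$, replace $\mathbf g_{j^-}$ and the samples at $\mathbf x_{j^-}$ by $\mathbf 0$.
> 3. Choose $\mathbf v_j\in\arg\max_{\mathbf v\in\mathcal K}\langle\mathbf g_j\odot\mathbf w(\mathbf x_j),\mathbf v\rangle$.
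> 4. Set $\mathbf x_{j+1}=\mathbf x_j+\mathbf v_j/K$ in case (A), and $\mathbf x_{j+1}=\mathbf 1-(\mathbf 1-\mathbf x_j)\odot e^{-\mathbf v_j/K}$ in case (B).
>
> Return $\mathbf x_K$.

Algorithm 1 uses at most $16n$ rounds (Lemma 4).

### 3.1 Full Information

In epoch $i=0,1,\dots$, of length $16\cdot2^i$, the queries execute Algorithm 1 with $n=2^i$. The learner plays the output of the preceding epoch, or the origin when $i=0$.

### 3.2 (Semi-)Bandit Feedback

The learner executes Algorithm 1 once, with $m=1$ and $n=\lceil T^{a/(a+1)}\rceil$, by playing its query points. It then plays the output until round $T$.

## 4 Frank-Wolfe Regret Guarantees

Define
$$p^\star=\begin{cases}\max\{\tfrac12,\,1-\tfrac{1+\beta}{a}\}&\text{full information};\\[2pt] \tfrac{a}{a+1}&\text{(semi-)bandit feedback}.\end{cases}$$

**Theorem 1.** In cases (A) and (B), if the $F_t$ are i.i.d., the learners of Section 3 satisfy $\mathbb E[\mathcal R^{\rm FW}_\kappa]\le C\kappa T^{p^\star}$. The constant $C$ is polynomial in $M_0,M_1,M_2,D$, and in $B_1$ (gradients) or $dB_0/r$ (values).

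The proof is in Appendix C. With gradient feedback the bound is dimension-free.

**Theorem 2.** Fix case (A) or (B), a feedback model, and a sufficiently large $T$. There is a downward-closed polytope with
$$d\le e^{O(\sqrt{\log T})},\qquad D\le1,\qquad r\ge 1/(4d),$$
on which every learner has
$$\mathbb E[\mathcal R^{\rm FW}_1]\ge T^{p^\star}e^{-O(\sqrt{\log T})}$$
for some i.i.d. instance with $M_0,M_1,M_2,B_0,B_1\le1$. If $p^\star>1/2$, one may take all $F_t$ equal to one function $F$ with $V_1(F)=\max_{\mathcal K}F$.

The proof is in Appendix D. Since $d$ and $1/r$ are $T^{o(1)}$, no bound with polynomial dependence on the parameters has an exponent below $p^\star$. In particular, the exponent $1/2$ is attainable exactly when $\beta\ge1/2$ for gradients, and exactly when $\beta\ge3/2$ for values.

The same proofs settle the offline problem.

**Corollary 1.** With $n$ noisy queries to a fixed $F$, one can find a feasible point of expected value at least $V_1(F)-O(n^{-1/a})$. In dimension $n^{o(1)}$, an expected shortfall of $n^{-1/a-o(1)}$ is unavoidable, even when $V_1(F)=\max_{\mathcal K}F$.

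Thus the familiar Frank-Wolfe sample complexities $\epsilon^{-3}$ and $\epsilon^{-5}$ have optimal exponents for matching Frank-Wolfe. By comparison, $\epsilon^{-2}$ gradients or $\epsilon^{-4}$ values suffice for the $1-1/e$ guarantee (Pedramfar and Aggarwal, 2024).

**Theorem 3.** Let $H\ge5$ be an integer dividing $T$, and allow $m$ queries per round, each returning the exact value and gradient. There is a downward-closed polytope of dimension $O_H(\log(Tm))$ with the following property. For every learner there is an oblivious sequence of monotone rewards, with $M_0=1$ and $M_1,M_2=O_H(1)$, such that in both cases (A) and (B)
$$V_1(\bar F)\ge1-\frac4H,\qquad \frac1T\,\mathbb E\sum_{t=1}^TF_t(\mathbf y_t)\le1-\frac1e+\frac1H .$$

The proof is in Appendix E. In case (A), the algorithms of PNQA attain the coefficient $1-1/e$, because $V_\kappa(\bar F)\le\max_{\mathcal K}\bar F$.

**Remark 2.** Theorems 1 and 2 leave a subpolynomial factor open, and do not determine the rate in a fixed dimension. We do not treat the two general-set update rules of PNQA, or claim that their algorithms attain Theorem 1. In case (B) we use their update rule, which rescales the direction by $\mathbf 1-\mathbf x$. Their plotted baseline is the related method of Bian et al. (2017b), which restricts the direction instead.

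## A Details of Related Works

### A.1 Offline DR-submodular maximization

Bian et al. (2017a,b) developed Frank-Wolfe methods for this problem. Mokhtari et al. (2020) obtained the $\epsilon^{-3}$ bound for noisy gradients, and Chen et al. (2020) the $\epsilon^{-5}$ bound for noisy values. Pedramfar et al. (2023) obtained both with feasible queries.

Karbasi et al. (2019) used gradient differences in continuous greedy, and Asi et al. (2021) arranged such differences in a binary tree for private convex optimization. Algorithm 1 borrows these ideas. Its batch sizes balance the two sources of noise, which matters only for $\beta>0$. With one query per round, ordinary mini-batching would suffice.

Arjevani et al. (2023) proved noisy lower bounds for stationary points, also by making each of many steps statistically expensive. Their dimension is polynomial in the inverse accuracy. Matching a value-oracle bound that is polynomial in $d$ calls for subpolynomial dimension, so our construction reuses coordinates.

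Its coding tools are the secret sharing scheme of Shamir (1979) and its error correction (McEliece and Sarwate, 1981). Computing with clocked smooth flows (Branicky, 1995) and suppressing faults hierarchically (Gács, 1986) are also classical ideas.

### A.2 Online DR-submodular maximization

Besides the results in Table 1, recent work raises the coefficient in case (B) beyond $1/e$ (Aggarwal and Lu, 2026; Aggarwal and Du, 2026). These results concern a fixed fraction of the optimum.

The closest work is Tajdini et al. (2024), who study set functions under a cardinality constraint with bandit feedback. Building on Streeter and Golovin (2008), they compare with approximate greedy solutions credited with their errors. Their bounds interpolate between $T^{2/3}$ and $\sqrt T$. Definition 1 transfers their benchmark to continuous greedy. We know of no earlier determination of the regret against the continuous benchmark.

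Each phase in the proof of Theorem 3 is a symmetry-gap instance in the style of Vondrák (2013).

## B Useful Lemmas

**Lemma 1.** We have $V_1(F)=F(\mathbf 0)+\inf_{\rm runs}\int_0^1h_F(\mathbf x)\,d\theta$. Under Assumption 1, $\alpha\max_{\mathcal K}F\le V_\kappa(F)\le\max_{\mathcal K}F$.

*Proof.* The identity is the chain rule. Choosing an exact maximizer every $1/K$ units of time gives a run with gap $O(1/K)$, by smoothness. This proves the upper bound.

For the lower bound, fix a run and $\mathbf y\in\mathcal K$. Let $U(\theta)=F(\mathbf 0)+\int_0^\theta h_F$, so that $U(\theta)\ge F(\mathbf x(\theta))$.

In case (A), monotonicity and concavity along nonnegative directions give $h_F(\mathbf x)\ge F(\mathbf x\vee\mathbf y)-F(\mathbf x)$. Hence $U'\ge F(\mathbf y)-U$.

In case (B), we use $F(\mathbf x+(\mathbf 1-\mathbf x)\odot\mathbf y)\ge(1-\|\mathbf x\|_\infty)F(\mathbf y)$, which holds for nonnegative DR-submodular $F$ (Lemma 6 of PNQA). Since $\|\mathbf x(\theta)\|_\infty\le1-e^{-\theta}$, we get $U'\ge e^{-\theta}F(\mathbf y)-U$.

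In both cases, integration gives $U(1)\ge\alpha F(\mathbf y)$. ∎

The next lemma is the one-dimensional maximal inequality.

**Lemma 2.** Let $\Lambda$ be a finite Borel measure on $\mathbb R$ and let $\eta>0$. There is an open set $E$ with $|E|\le2\Lambda(\mathbb R)/\eta$ such that every compact interval $J\not\subseteq E$ has $\Lambda(J)\le\eta|J|$.

*Proof.* Let $E$ be the union of the bounded open intervals $J$ with $\Lambda(J)>\eta|J|$. Any compact subset of $E$ is covered by finitely many of them, with no point covered more than twice. This bounds $|E|$. For the last claim, approximate $J$ from outside by open intervals. ∎

Let $4k=2^b$, and identify the field of order $2^b$ with $\{\pm1\}^b$ by any bijection. To *share* a symbol $\xi$, choose a uniform polynomial of degree less than $k$ with constant term $\xi$. Its values at $3k$ fixed distinct nonzero points are the *shares*.

**Lemma 3.**

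1. There is a multilinear map $\operatorname{Dec}:([-1,1]^b)^{3k}\to[-1,1]^b$ that returns $\xi$ whenever all but at most $k-1$ of its arguments agree with a sharing of $\xi$.
2. Share a symbol recursively and independently down a $3k$-ary tree of height $\ell$. The joint law of any fixed set of fewer than $k^\ell$ leaf symbols does not depend on the root symbol.

*Proof.* Distinct sharings differ in at least $2k+1$ positions, so nearest-codeword decoding corrects $k-1$ errors. Take its multilinear extension. At an input as in part 1, the extension averages the decoder over vertices that all decode to $\xi$.

For part 2, use induction on $\ell$. When $\ell=0$ the set is empty. Otherwise, at most $k-1$ children have $k^{\ell-1}$ or more of the chosen leaves below them. By interpolation, the symbols of these children are jointly uniform, whatever the root symbol. Given all children's symbols, the subtrees are independent. In each remaining subtree, the law of the chosen leaves does not depend on those symbols, by induction. ∎

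## C Proof of Theorem 1

Write $F=\mathbb E F_t$. In this appendix, $O(\cdot)$ hides constants of the type allowed in Theorem 1.

**Lemma 4.** Algorithm 1 uses at most $16n$ rounds, and
$$\mathbb E F(\mathbf x_K)\ge V_\kappa(F)-O\big(\kappa(n^{-1/2}+(mn)^{-1/a})\big).$$

*Proof.* Each scale $q\in\{1,\frac12,\dots,\frac1K\}$ occurs for at most $1/q$ indices. Hence
$$\sum_jn_j\le K+n\sum_q\big(q^{1/2}+(Kq)^{-1/2}\big)\le8n,$$
which gives the bound on rounds.

Let $\mathbf G_t(\mathbf x)$ be the mean of a sample at $\mathbf x$ given $F_t$, and let $\mathbf G=\mathbb E\mathbf G_t$. For gradients, $\mathbf G_t=\Pi\nabla F_t$. For values, the divergence theorem shows that $\mathbf G_t(\mathbf x)$ is the average of
$$\Pi\nabla F_t\big((1-\tfrac1K)\mathbf x+\tfrac1K(\mathbf c+r\mathbf u)\big)$$
over $\mathbf u$ in the unit ball of the span. In both cases $\mathbf G_t$ is $M_2$-Lipschitz and bounded by $M_1$, and $\|\mathbf G-\Pi\nabla F\|\le M_2D/K$ on $\mathcal K$.

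Samples have norm at most $S$, where $S=B_1$ for gradients and $S=dB_0K/r$ for values. Also $\|\mathbf x_j-\mathbf x_{j^-}\|\le Dq_j$ for $j\ge1$. For $m\ge2$, conditioning on $F_t$ shows that a probe at step $j$ has variance at most
$$(M_1+M_2D)^2q_j^2+6S^2/m$$
given the past. For $m=1$ the same bound holds, because the probe has norm at most $2S$.

The error $\mathbf g_j-\mathbf G(\mathbf x_j)$ is the sum of the errors of the probe averages along the chain $j,j^-,\dots,0$. These errors are martingale differences, and their scales are distinct. Therefore
$$\mathbb E\|\mathbf g_j-\mathbf G(\mathbf x_j)\|^2
=O\Big(\sum_q\frac{q^2}{nq^{3/2}}+\sum_q\frac{S^2}{mn(q/K)^{1/2}}\Big)
=O\Big(\frac1n+\frac{S^2K}{mn}\Big).$$

The iterates lie on the run that uses $\mathbf v_j$ during $[j/K,(j+1)/K)$. The field $\nabla F\odot\mathbf w$ is $(M_1+M_2)$-Lipschitz. Multiplication by $\mathbf w$ commutes with $\Pi$, since in case (B) the span of $\mathcal K$ is a coordinate subspace. By the choice of $\mathbf v_j$, the integrand of the gap on this time interval is at most
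$$D\,\|\mathbf g_j-\Pi\nabla F(\mathbf x_j)\|+(M_1+M_2)D^2/K .$$
It follows that
$$\mathbb E\operatorname{Gap}_F=O\big(K^{-1}+n^{-1/2}+S\sqrt{K/(mn)}\big)=O\big(n^{-1/2}+(mn)^{-1/a}\big).$$
Definition 1 gives $F(\mathbf x_K)\ge V_\kappa(F)-\kappa\operatorname{Gap}_F$, which completes the proof. ∎

*Proof of Theorem 1.* For a fixed run, $\mathbb E\bar F(\mathbf x(1))=F(\mathbf x(1))$. The integrand of the gap is $D$-Lipschitz in the gradient, so $\mathbb E\operatorname{Gap}_{\bar F}\le\operatorname{Gap}_F+DM_1/\sqrt T$. Taking the infimum over fixed runs gives
$$\mathbb E V_\kappa(\bar F)\le V_\kappa(F)+\kappa DM_1/\sqrt T .$$
Moreover, $\mathbb E F_t(\mathbf y_t)=\mathbb E F(\mathbf y_t)$, because $\mathbf y_t$ is independent of $F_t$.

With full information, the first epoch costs at most $16M_0$. Summing Lemma 4 over the other epochs gives $O(\kappa(\sqrt T+T^{1-1/a}m^{-1/a}))$.

With (semi-)bandit feedback, the regret is $O(n+\kappa Tn^{-1/a}+\kappa\sqrt T)$. Both bounds are $O(\kappa T^{p^\star})$. ∎

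## D Proof of Theorem 2

We build a function with a clock and a small memory. As the clock advances, the gradient writes shares into the memory, decodes them, and reuses the freed space. The final contents of the memory locate a small prize. Constants in this appendix depend at most on $\beta$.

### D.1 The instance

**The forest.** Fix a large integer $L$, and set $k=2^L$ and $b=L+2$. Take $3k$ complete $3k$-ary trees of height $L$, with leaves at level $0$. Give the roots independent uniform symbols and share them recursively. Let $\xi_\nu\in\{\pm1\}^b$ be the symbol of node $\nu$. Put
$$\tau_\ell=(6k)^{\ell-L-1},\qquad\tau=\tau_0,\qquad\rho_\ell=\tau_\ell/40 .$$
A node $\nu$ of level $\ell$ receives a closed interval $I_\nu$ of length $\tau_\ell$. The intervals of the roots tile $[0,\frac12]$. Those of the children of $\nu$ tile the first half of $I_\nu$.

**Clock and memory.** The memory has *cells* $i=(\ell,j,q)$, with $0\le\ell\le L$, $j\in[3k]$ and $q\in[b]$. A node of level $\ell$ that is a $j$-th child, or the $j$-th root, *uses* the cells $(\ell,j,\cdot)$. Each cell has two coordinates $x_i^+$ and $x_i^-$, so $d=6kb(L+1)$. Let
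$$\mathcal K=\{\mathbf x\ge\mathbf 0:\ x_i^++x_i^-\le1/d\ \text{ for all } i\}.$$
This set has $D\le1$ and contains a ball of radius $1/(4d)$.

In case (A), let $\omega(x)=x$. In case (B), let $\omega(x)=-\log(1-x)$ on $[0,\frac12]$, continued by its quadratic Taylor polynomial at $\frac12$. In both cases $1\le\omega'\le4$ and $0\le\omega''\le(\omega')^2$ on $[0,1]$. With $\tilde x_i^\pm=\omega(x_i^\pm)$, define
$$s=2\sum_i(\tilde x_i^++\tilde x_i^-),\qquad z_i=d(\tilde x_i^+-\tilde x_i^-),\qquad u_i=z_i/\rho_i,$$
where $\rho_i=\rho_\ell$ for a cell of level $\ell$. We call $s$ the *clock*.

Along a run, $\frac{d}{d\theta}\tilde{\mathbf x}=\mathbf v$ in both cases. Hence $0\le\dot s\le1$ and $|\dot z_i|\le1$. Every choice of signs $\dot z_i=\pm1$ is available together with $\dot s=1$.

**The function.** Fix smooth functions with values in $[0,1]$ as follows.

- $\pi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
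- $\psi$ is even, equals $1$ on $[-3,3]$, and vanishes outside $(-5,5)$.
- $\chi$ has compact support in $(\frac12,1)$ and equals $1$ on $[\frac58,\frac78]$.
- $\zeta$ equals $1$ on $(-\infty,\frac12]$ and $0$ on $[\frac34,\infty)$.

Put
$$\operatorname{sg}(u)=\pi(u)-\pi(-u),\qquad \Psi(u)=\int_0^u\psi,\qquad W(u)=\int_0^u\operatorname{sg}\cdot(2\psi-1).$$
For a node $\nu$ of level $\ell$, let $\chi_\nu(s)=\chi((s-\min I_\nu)/\tau_\ell)$. Call $\nu$ *active* when $s\in\operatorname{supp}\chi_\nu$. These supports are pairwise disjoint and lie in $(0,\frac12)$. The *message* of $\nu$ is
$$\mu_\nu=\begin{cases}\xi_\nu&\ell=0;\\ \operatorname{Dec}\big((\operatorname{sg}(u_{\ell-1,j,q}))_{j,q}\big)&\ell\ge1 .\end{cases}$$
Writing $i(\nu,q)$ for the $q$-th cell used by $\nu$, define
$$P=\prod_{\nu\text{ root}}\prod_{q=1}^b\pi\big(\xi_{\nu,q}\,u_{i(\nu,q)}\big),$$
$$f(s,\mathbf z)=\Delta\,\zeta(s)\sum_i\rho_iW(u_i)
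+2\Delta\sum_{\nu,q}\chi_\nu(s)\,\mu_{\nu,q}\,\rho_{i(\nu,q)}\Psi(u_{i(\nu,q)})
+\varepsilon P. \tag{1}$$
The first term holds the memory in place, the second writes messages, and the third is the prize. The random symbols enter only through the leaf messages and the prize. The parameters are
$$\Delta=c_0\tau d^{-4},\qquad\eta=\frac1{240k},\qquad\varepsilon=\tfrac12\Delta\eta k^L\tau,$$
where $c_0$ is a small absolute constant. Since $k^L\tau=6^{-L}/(6k)$, we have $\varepsilon=2^{-O(L)}\tau$. Finally, let
$$F=\phi(s)+f(s,\mathbf z),\qquad\phi(s)=\lambda s-(1-s)^2,$$
with $\lambda=4d$ in case (A) and $\lambda=0$ in case (B).

**The oracle.** Let $\gamma=\tau$ for gradients and $\gamma=\tau^2$ for values. If no leaf is active at the query point, the answer is exact. If leaf $\nu$ is active, draw independent signs $Y_q$ with means $\gamma\xi_{\nu,q}$. Then answer for the function obtained from (1) by replacing $\mu_{\nu,q}$ with $Y_q/\gamma$. This oracle is unbiased.

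**Lemma 5.** For small $c_0$, we have $|f|\le\frac1{64}$ and $|\partial_sf|\le\frac18$ on the cube. The function $F$ is DR-submodular, and it is monotone in case (A). After adding a constant and dividing by some $A=2^{O(L)}$, the function and its oracle satisfy Assumption 1 with all five constants at most $1$.

*Proof.* On the cube, $|\rho_iW(u_i)|\le|z_i|\le3d$. The first and second partial derivatives of each component of $\operatorname{Dec}$ are bounded by $1$. At most one node is active, and each differentiation of its term costs a factor $O(k/\tau_\ell)$. Each differentiation of $P$ costs a factor $O(k)$.

Thus, in the variables $(s,\mathbf z)$, the function $f$ and its first partials are $O(\Delta d^2)$, and its second partials are $O(\Delta d^2/\tau)$. Passing to $\tilde{\mathbf x}$ costs a factor at most $2d$ per derivative. For small $c_0$ we obtain the two stated bounds, and all first and second partials of $f$ in $\tilde{\mathbf x}$ lie in $[-1,1]$.

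Every second partial of $\phi(s)$ in $\tilde{\mathbf x}$ equals $-8$, so every second partial of $F$ in $\tilde{\mathbf x}$ is at most $-7$.

In case (A) this proves DR-submodularity. Since $s\le2d$, every first partial is at least $2(\lambda+2-4d)-1>0$, so $F$ is monotone.

In case (B), first partials in $\tilde{\mathbf x}$ are at most $5$. Hence the diagonal Hessian entries in $\mathbf x$ are at most $-7(\omega')^2+5\omega''<0$. The off-diagonal entries are negative as well.

For a leaf $\nu$, let $g_{\nu,q}(\mathbf x)$ be the coefficient of $\mu_{\nu,q}$ in (1). For small $c_0$,
$$\sum_q|g_{\nu,q}|=O(b\Delta\tau)\le\tau^2,\qquad\sum_q\|\nabla g_{\nu,q}\|=O(b\Delta d)\le\tau .$$
So the oracle noise has norm at most $2$. Finally, $F$, its gradient and its Hessian are bounded by a fixed polynomial in $d$. This gives the normalization. ∎

We work with the unnormalized $F$, and divide the regret by $A$ at the end.

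### D.2 Frank-Wolfe finds the prize

Write $\partial_i=\partial/\partial z_i$. Differentiating (1) gives three facts, valid when $s\le\frac12$ and $\sigma\in\{\pm1\}$.

- **(Confine)** If $\sigma u_i\le-5$, then $\sigma\partial_if=\Delta$.
- **(Hold)** Suppose $1\le\sigma u_i\le3$. If no active node uses cell $i$, or its message bit for $i$ equals $\sigma$, then $\sigma\partial_if\ge\Delta$.
- **(Write)** Suppose $i=i(\nu,q)$, $\chi_\nu(s)=1$ and $\mu_{\nu,q}=\xi_{\nu,q}=\sigma$. If $\sigma u_i\le3$, then $\sigma\partial_if\ge\Delta$.

For the first two, note that the prize and all messages have zero derivative in $z_i$ when $|u_i|\ge1$.

For the third, take $\sigma=1$ by symmetry. The active message does not depend on $z_i$, and the prize contributes a nonnegative amount. The remaining contribution is
$$\Delta\big[\operatorname{sg}(u_i)(2\psi(u_i)-1)+2\psi(u_i)\big].$$
This equals $\Delta$ for $u_i\le-1$, and is at least $\Delta$ on $[-1,3]$.

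Fix a run. For a Borel set $J$ of clock values, define
$$\Lambda(J)=\frac1\Delta\int_{\{\theta:\,s(\theta)\in J\}}\sum_i\big(|\partial_if|-\dot z_i\,\partial_if\big)\,d\theta .$$
Every summand is nonnegative. Suppose $\sigma\partial_if\ge\Delta$ and $s\in J$ throughout $[\theta_1,\theta_2]$. Then the $i$-th summand is at least $\Delta(1-\sigma\dot z_i)$, and so
$$\Lambda(J)\ge(\theta_2-\theta_1)-\sigma\big(z_i(\theta_2)-z_i(\theta_1)\big). \tag{2}$$
In particular, while (Hold) applies, lowering $\sigma u_i$ from $3$ to $2$, or from $2$ to $1$, contributes more than $\rho_i$ to $\Lambda$.

**Lemma 6.** Every run with $s(1)>\frac12$ satisfies $\varepsilon P(\mathbf x(1))+\Delta\Lambda(\mathbb R)\ge\varepsilon$.

*Proof.* We may assume $\Delta\Lambda(\mathbb R)<\varepsilon$. The set $E$ of Lemma 2 then has $|E|<k^L\tau$.

Call $\nu$ *correct* if $\xi_{\nu,q}u_{i(\nu,q)}\ge2$ for all $q$ when the clock first reaches $\max I_\nu$. We prove by induction on the level $\ell$ that
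$$|E\cap I_\nu|<k^\ell\tau\quad\Longrightarrow\quad\nu\text{ is correct}. \tag{3}$$
Since $k^\ell\tau\le\tau_\ell$, the hypothesis implies $I_\nu\not\subseteq E$. Hence $\Lambda(J)\le\eta|J|$ for every compact interval $J\supseteq I_\nu$. In particular,
$$\Lambda(I_\nu)\le\eta\tau_\ell=\rho_\ell/(6k). \tag{4}$$
The right side equals $\rho_{\ell-1}$ when $\ell\ge1$.

*Step 1: the cells of $\nu$ satisfy $|u_i|\le6$ while $s\in I_\nu$.* Suppose $s(\theta_2)\in I_\nu$ and $|u_i(\theta_2)|>5$. Let $\theta_1$ be the last earlier time with $|u_i|=5$. The interval $J=I_\nu\cup[s(\theta_1),s(\theta_2)]$ has length at most $\tau_\ell+\theta_2-\theta_1$. By (Confine) and (2),
$$(\theta_2-\theta_1)+\rho_\ell\big(|u_i(\theta_2)|-5\big)\le\Lambda(J)\le\eta(\theta_2-\theta_1)+\rho_\ell .$$
Thus $|u_i(\theta_2)|\le6$.

*Step 2: $\mu_\nu=\xi_\nu$ while $\nu$ is active.* For a leaf this is the definition. Otherwise, at most $k-1$ children violate the hypothesis of (3), and the other children are correct by induction.

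After a child's interval ends, no node writes to its cells during the rest of $I_\nu$. By (Hold), (2) and (4), each correct child $\nu'$ keeps $\xi_{\nu',q}u_{i(\nu',q)}\ge1$ during that time. So $\operatorname{sg}$ returns its share exactly, and Lemma 3 gives $\mu_\nu=\xi_\nu$.

*Step 3: the message is written.* Fix $i=i(\nu,q)$ and $\sigma=\xi_{\nu,q}$. Since $\dot s\le1$, we have $\chi_\nu=1$ for a time interval of length at least $\tau_\ell/4=10\rho_\ell$. If $\sigma u_i<3$ throughout that interval, then (Write), Step 1 and (2) give
$$\Lambda(I_\nu)>10\rho_\ell-9\rho_\ell=\rho_\ell,$$
contradicting (4). So $\sigma u_i\ge3$ at some time in the interval. By (Hold), Step 2 and (4), it stays at least $2$ until the end of $I_\nu$. This proves (3).

By (3), all roots are correct. Their cells are not reused, and $\Lambda(\mathbb R)<\rho_L$. Hence (Hold) gives $P=1$ when the clock first reaches $\frac12$.

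From then on no node is active. Wherever $\partial_iP\ne0$, the derivative of the holding term is zero or has the same sign as $\partial_iP$. Therefore, for every $i$,
$$|\partial_if|-\dot z_i\,\partial_if\ge-\varepsilon\,\dot z_i\,\partial_iP .$$
Summing and integrating gives $\Delta\Lambda(\mathbb R)\ge\varepsilon(1-P(\mathbf x(1)))$. ∎

**Lemma 7.** We have $V_1(F)=\max_{\mathcal K}F=\lambda+\varepsilon$. A feasible point falls short of this value by at least $\varepsilon$ if $P=0$, and by at least $\frac1{32}$ if $s\le\frac12$.

*Proof.* At feasible points, $\phi(s)\le\lambda-(1-s)^2$. Thus $F\le\lambda-\frac1{32}$ when $s\le\frac34$, and $F\le\lambda+\varepsilon P$ when $s\ge\frac34$. By Lemma 1, it remains to prove $V_1(F)\ge\lambda+\varepsilon$.

We have $|\partial_sf|\le\frac18$, and $\partial_sf=0$ for $s\ge\frac34$. Hence
$$\phi'+\partial_sf\ge\lambda+\tfrac32(1-s)\ge0\qquad(0\le s\le1).$$
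Along any run, it follows that $h_F=\phi'+\partial_sf+\sum_i|\partial_if|$. Put $s_1=s(1)$. Since $s\le s_1$ along the run,
$$\operatorname{Gap}_F=\int_0^1(\phi'+\partial_sf)(1-\dot s)\,d\theta+\Delta\Lambda(\mathbb R)
\ge\lambda(1-s_1)+\tfrac32(1-s_1)^2+\Delta\Lambda(\mathbb R).$$
Consequently,
$$F(\mathbf x(1))+\operatorname{Gap}_F\ge\lambda+\tfrac12(1-s_1)^2+f(s_1,\mathbf z(1))+\Delta\Lambda(\mathbb R).$$
If $s_1\le\frac34$, the right side is at least $\lambda+\frac1{64}\ge\lambda+\varepsilon$. Otherwise $f=\varepsilon P$ at the endpoint, and Lemma 6 applies. ∎

### D.3 A noisy learner misses the prize

Call a query *early* if $s\le\frac12$. Call a point a *hit* if the signs of its level-$L$ cells equal the root symbols. Both $P$ and $\nabla P$ vanish at every point that is not a hit. There are $N=(3k)^{L+1}$ leaves. Set
$$\delta=\frac{k^L}{16N}=\frac1{48k\,3^L},\qquad n^\star=\frac{k^L\delta^2}{4b^2\gamma^2}=2^{-O(L)}\tau^{-a}.$$

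**Lemma 8.** Consider a randomized procedure that queries or plays at most $2^k$ points in total. Stop it just before its number of early queries would exceed $n^\star$. The probability that it queries or plays a hit before stopping is at most $\frac14$.

*Proof.* Remove the prize from all answers. The original and modified experiments agree until the first hit, so it suffices to analyze the modified one.

Let $n_0=\lfloor\delta^2/(2b^2\gamma^2)\rfloor$. A sign with mean $\pm\gamma$ has relative entropy at most $\gamma^2$ with respect to a uniform sign. By Pinsker's inequality and the triangle inequality, the two possible laws of $n_0$ such signs are within total variation distance $\gamma\sqrt{2n_0}\le\delta/b$. We can therefore write them as
$$(1-\delta/b)\,Q+(\delta/b)\,Q_\pm$$
for probability measures $Q$, $Q_+$ and $Q_-$.

For each leaf and each of its $b$ bits, toss a coin with success probability $\delta/b$, and draw one sequence from each of $Q$, $Q_+$ and $Q_-$. If the coin fails, the sequence from $Q$ supplies the first $n_0$ oracle signs for that bit. If it succeeds, the sequence matching the true bit supplies them. Later signs are generated from the true bit and independent uniform variables. This reproduces the oracle, and all the auxiliary randomness is independent of the symbols.

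Call a leaf *exposed* if one of its coins succeeds. The expected number of exposed leaves is at most $\delta N=k^L/16$. With probability at least $\frac78$, there are fewer than $k^L/2$. Condition on auxiliary randomness for which this holds, and on the procedure's own randomness.

To answer a query, we now need a leaf symbol only if that leaf is exposed or has already received $n_0$ queries. Leaves are active only at early queries. So the second situation arises for at most $n^\star/(n_0+1)<k^L/2$ leaves. The list of queried and played points is therefore computed by a deterministic decision tree that reads fewer than $k^L$ leaf symbols.

Each path of this tree is the event that a fixed set of fewer than $k^L$ leaves takes fixed values. By Lemma 3, applied to each tree of the forest, its conditional probability given the root symbols does not depend on them. Hence the list is independent of the root symbols. It contains a hit with probability at most $2^k2^{-3kb}\le\frac18$. ∎

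### D.4 Completing the proof

Let $n=T^{1+\beta}$ for full information, and $n=T^{a/(a+1)}$ for (semi-)bandit feedback. Choose the smallest $L$ with $n^\star\ge n$. Since $\log_2(1/\tau)=L^2+O(L)$, we have $\log_2n=aL^2+O(L)$. Hence
$$d,\,A\le e^{O(\sqrt{\log T})},\qquad\varepsilon\ge n^{-1/a}e^{-O(\sqrt{\log T})}.$$
Also $T+T^{1+\beta}\le2^k$ for large $T$, because $k=2^L$.

By Lemma 7, every round has nonnegative regret. Apply Lemma 8.

- With full information, the learner is never stopped. With probability at least $\frac34$, it loses at least $\varepsilon$ in every round.
- With (semi-)bandit feedback, with probability at least $\frac34$ it either plays more than $n^\star$ early points or never plays a hit. It then loses at least $\min\{n^\star/32,\varepsilon T\}$.

After division by $A$, the expected regrets are at least $T^{1-(1+\beta)/a}e^{-O(\sqrt{\log T})}$ and $T^{a/(a+1)}e^{-O(\sqrt{\log T})}$, respectively. Some fixed choice of the symbols attains at least this average.

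It remains to prove the bound $\Omega(\sqrt T)$. Take a single cell, so that $d=2$, and let $F_t=\phi(s)+\frac12Y_tz$ with independent uniform signs $Y_t$ and exact oracles. The derivative checks of Lemma 5 apply, and normalization costs only a constant.

Let $\bar Y$ be the average sign. Along any run, $s(\theta)\le\theta$, so
$$h_{\bar F}=\phi'(s)+\tfrac12|\bar Y|\ge\phi'(\theta)+\tfrac12|\bar Y| .$$
Lemma 1 gives $V_1(\bar F)\ge\lambda+\frac12|\bar Y|$. The learner's expected reward is at most $\lambda$ per round, and $\mathbb E|\bar Y|=\Omega(T^{-1/2})$. ∎

*Proof of Corollary 1.* The upper bound is Lemma 4 with $m=1$ and $F_t=F$. For the lower bound, choose the smallest $L$ with $n^\star\ge n$, and count the output as a played point. Lemmas 7 and 8 give an expected shortfall of at least $3\varepsilon/(4A)=n^{-1/a-o(1)}$. ∎

## E Proof of Theorem 3

Let $N=\lceil H^2\log(HT(m+1))\rceil$. Index the coordinates by pairs $(i,u)$, where $i\in[N]$ and $u\in[H]^{H+1}$ is a word. Let
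$$\mathcal K=\Big\{\mathbf x\ge\mathbf 0:\ \sum_ux_{i,u}\le1\text{ for all }i\Big\}.$$
Draw independent uniform secret words $\xi_i\in[H]^H$. For $0\le j\le H$, put
$$s_j(\mathbf x)=\frac1N\sum_{i=1}^N\ \sum_{u:\ u_{\le j}=\xi_{i,\le j}}x_{i,u}.$$
On $\mathcal K$ we have $1\ge s_0\ge\dots\ge s_H\ge0$. With $\eta=2/H$, define
$$\varphi(y)=\begin{cases}e^{-y}&0\le y\le\eta;\\ e^{-\eta}(1+\eta-y)&\eta\le y\le1;\\ \eta e^{-\eta}e^{-(y-1)/\eta}&y\ge1 .\end{cases}$$
This function is positive, decreasing and convex, and its derivative is Lipschitz. Divide the rounds into $H$ equal phases. Throughout phase $j$, use the reward
$$F^{(j)}=1-e^{-(s_{j-1}-s_j)}\varphi(s_j).$$
Both $s_{j-1}-s_j$ and $s_j$ are linear forms with nonnegative coefficients. The partial derivatives of $F^{(j)}$ with respect to these two forms are nonnegative, and are nonincreasing in both. Thus $F^{(j)}$ is monotone and DR-submodular, with values in $[0,1]$. The forms have gradients of norm at most $\sqrt{H^{H+1}/N}$, so $M_1,M_2=O_H(1)$.

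*The benchmark.* Let $\mathbf v\in\mathcal K$ put mass $1/H$ on each of the $H$ extensions of each $\xi_i$. For $\mathbf x\in\mathcal K$, the direction $\mathbf v\odot\mathbf w(\mathbf x)$ raises all the $s_j$ at a common rate, which is at least $1-1/H$. Also $-\varphi'\ge e^{-\eta}$ on $[0,1]$. By Jensen's inequality,
$$h_{\bar F}(\mathbf x)\ge\Big(1-\frac1H\Big)e^{-\eta}\,\frac1H\sum_{j=1}^He^{-(s_{j-1}-s_j)}\ge\Big(1-\frac1H\Big)e^{-3/H}\ge1-\frac4H .$$
Lemma 1 gives $V_1(\bar F)\ge1-4/H$.

*The learner.* Fix a phase $j$. Condition on the learner's randomness and on the first $j-1$ letters of every secret. These determine all earlier phases.

Suppose that in phase $j$ we answer according to $1-e^{-s_{j-1}}$. The points queried and played in this phase are then fixed. At each of them, $s_j$ is an average of $N$ independent variables in $[0,1]$, each with mean at most $1/H$. By Hoeffding's inequality, $s_j\ge\eta$ with probability at most $e^{-2N/H^2}$.

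Near any point with $s_j<\eta$, we have $F^{(j)}=1-e^{-s_{j-1}}$. So if $s_j<\eta$ at all of these points, the true interaction coincides with the substituted one, and every reward in the phase is at most $1-1/e$.

A union bound over all phases gives a failure probability of at most $T(m+1)e^{-2N/H^2}\le1/H$. The expected average reward is therefore at most $1-1/e+1/H$. Fixing suitable secrets gives the required oblivious sequence. ∎
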